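# UNIVERSAL COMPRESSIVE SAMPLING WITH LINEAR-TIME ENCODING AT SPARSITY UP TO $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that a universal compressive sampler can be asymptotically cheaper than one FFT. For signal length $n$ and sparsity $k\le n/2$, we build a random matrix from two scrambled block transforms. It has four properties. (i) It works for every orthonormal sparsifying basis, which only the decoder needs to know. (ii) It takes $O(k\log(n/k))$ measurements, the optimal order for stable recovery. (iii) It is applied in $O(n)$ operations when $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and in $O(n\log\log n)$ operations for every $k$. (iv) An iteration of polynomial-size convex programs recovers sparse signals exactly and is stable under noise. The guarantee is non-uniform: the basis and the support are arbitrary, but are fixed before the matrix is drawn. We also prove that basis pursuit can fail for such matrices. When $k$ is a small fixed fraction of $n$, the factor $\log\log n$ is nearly necessary for noise-robust encoders made of plane rotations with small gain.

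***Index Terms***— Universal compressive sampling, linear-time encoding, structurally random matrices, leverage scores, model-based recovery

## 1. INTRODUCTION

A compressive sampler records $m$ linear measurements $Ax$ of a signal $x\in\mathbb R^n$ that has $k$ significant coefficients in an orthonormal basis $\Psi$. The sampler is *universal* if one distribution of $A$ works for every $\Psi$. Gaussian matrices are universal with $m=O(k\log(n/k))$ [3], and stable recovery needs this many rows [4, 5]. However, they cost $mn$ operations. The encoder is usually the weaker device, so we ask how cheap it can be made.

One family of faster samplers randomizes the signal and then applies a global transform. The structurally random matrices of Do, Tran and Gan [1, 2] with full-size blocks belong to it. So do the constructions based on the restricted isometry property (RIP) and Johnson–Lindenstrauss embeddings [6, 7]. These reach the optimal number of rows in $O(n\log n)$ operations for $k$ up to about $\sqrt n$ [8, 9]; see [10, 11] for recent developments. The cheapest that we know cost $O(n\log k)$, for $k\le n^{1/2-\delta}$ [12].

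A second family uses sparse or block diagonal matrices. Sparse matrices attain the optimal number of rows when $\Psi=I$ [13, 14]. For other bases, the guarantees depend on coherence [15, 16], or bound the error by a fraction of the whole signal energy [17]. Lean Walsh transforms run in linear time but require flat inputs [18]. Sparse subspace embeddings [19] handle a support that is already known. In [1], scrambled blocks of size 32 perform well on images, yet the proved bound for arbitrary supports grows inversely with the block size.

In this paper we obtain universality and the optimal number of rows with

$$O\Big(n\log\frac{2\log n}{\log(n/k)}\Big)$$

encoding operations (Theorem 3.1). This is $O(n\log(2/\varepsilon))$ for $k\le n^{1-\varepsilon}$, and it is never more than $O(n\log\log n)$. No incoherence, random signs or random support are assumed. We know of no earlier universal sampler with such a guarantee and cost $o(n\log k)$.

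The construction gives up the RIP, since its kernel contains vectors supported in a single small block. What it keeps is that a random permutation spreads the leverage of any *fixed* support evenly over the blocks. The decoder knows the permutation, so it can search only among evenly spread supports. We relax this condition to a polytope, prove that the matrix is well conditioned on the relaxation, and decode by alternating two convex programs.

The decoder follows model-based recovery with approximate projections [20, 21]. Here the model comes from the encoder's randomness and places no restriction on the signal. Evenly distributed supports appear as a signal hypothesis in [22], and our norm is of the type studied in [23]. A cascade of shrinking layers is also the principle of Spielman's linear-time codes [24].

Section 2 defines the matrix and establishes its geometry. Section 3 gives the decoder and the recovery theorems. Section 4 proves two lower bounds, and Section 5 concludes.

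## 2. GEOMETRY OF SCRAMBLED BLOCK MATRICES

### 2.1. Basic Definitions

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean or operator norm, and $H_b$ is the orthonormal Walsh–Hadamard matrix of order $b$. The letters $C,c$ denote absolute constants. After zero padding, $n$ is a power of two. Put

$$\Lambda=\log(n/k),\qquad \lambda=\frac{\log n}{\Lambda},\qquad Q=(n/k)^{1/100}.$$

We choose large constants $C_2$, $C_1$, $C_3$, in this order. We then assume that $n/k$ exceeds a large constant, since otherwise $A=I$ suffices. All permutations and signs below are uniform and independent.

**Definition 2.1.1** (*First stage*): If $\Lambda\le C_1\log\log n$, set $S=I$ and $a=1$. Otherwise let $a=2^L$ be the least power of two above $\Lambda/\log(2\lambda)$. Let $b_0$ be the least power of two above $C_2\lambda^2$, and let $b_l=2^{8l}b_0$. Define

$$F=\bigotimes_{l=1}^{L}\,[\,I_{b_l}\ \ H_{b_l}\,],\qquad S=(I\otimes F)\,\Sigma\,\Pi_1,$$

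where $\Pi_1$ is a random permutation and $\Sigma$ is a diagonal matrix of random signs. The $b=\prod_l 2b_l$ coordinates that enter one copy of $F$ form a *cell*.

In both cases $S$ has $N=n/a$ rows and unit columns, $SS^\top=aI$, and $a\le2\log n$. In the second case $a\ge C_1$, and

$$\log b\le CL^2\log(2\lambda)\le 2CL^22^{-L}\Lambda .$$

Hence, for large $C_1$,

$$a\le b\le Q,\qquad \log n\le Q. \tag{1}$$

The second stage needs a fast Euclidean section of $\ell_1$. We obtain it by Indyk's method of combining an uncertainty principle with an extractor [25].

**Lemma 2.1.1:** For every power of two $B\ge2$ there is a $B'\times B$ matrix $K$ with $K^\top K=I$ and $\|Kv\|_1\ge c\sqrt{B'}\,\|v\|$ for all $v$. Here $B'\le CB(\log\log 4B)^2$ is a power of two, and $K$ is applied in $O(B\log B)$ operations.

*Proof:* Kashin's theorem [26] gives such a matrix with $B'=2B$ and cost $O(B)$ per input entry. This settles bounded $B$. For large $B$ we describe a step that lowers the cost.

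By the RIP of a partial Hadamard matrix [6], [27, Ch. 12], some $B$ rows $H_\Omega$ of $H_{4B}$ satisfy $\|H_\Omega u\|^2\le\frac38\|u\|^2$ for all $s$-sparse $u$, where $s=\lfloor cB/\log^4B\rfloor$. So $z=H_\Omega^\top v$ has norm $\|v\|$, and any $s$ of its entries hold at most $3/8$ of its energy.

Take $\Delta$ independent random partitions of the $4B$ indices into groups of size $q$. Here $\Delta$ and $q$ are the least powers of two above $C\log(4B/s)$ and $CB/s$. There are $\Gamma=4B\Delta/q$ groups in all.

Fix a family $V$ of $\Gamma/4$ groups and a set of $s$ indices. By Hoeffding's inequality [28], they have at least $s\Delta/2$ incidences with probability at most $e^{-s\Delta/8}$. There are at most $2^\Gamma(4eB/s)^s$ such pairs. So we can fix the partitions such that, for every $V$, fewer than $s$ indices lie in $\Delta/2$ or more groups of $V$.

Let $z_p$ be the restriction of $z$ to group $p$, and let $V$ be the quarter of the groups with largest $\|z_p\|$. Then

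$$\frac{5\Delta}{16}\|v\|^2\le\sum_{p\notin V}\|z_p\|^2\le\frac4\Gamma\Big(\sum_p\|z_p\|\Big)^2 .$$

Thus $\sum_p\|z_p\|\ge\sqrt{\Gamma\Delta}\,\|v\|/4$. If $K'$ is an embedding for size $q$, then $Kv=\Delta^{-1/2}(K'z_p)_p$ is one for size $B$, with $c$ divided by 4. Its cost per entry is $O(\log B)$ plus $4\Delta$ times that of $K'$, and its ratio of rows to columns is $4\Delta$ times that of $K'$.

We have $q=O(\log^4B)$ and $\Delta=O(\log\log B)$. One step therefore gives cost $O(\log^5B)$ per entry, and a second gives $O(\log B)$. ∎

**Definition 2.1.2** (*Second stage*): Let $M$ be the largest power of two not exceeding $\max\{1,k/\log^4n\}$. Put $B=N/M$ and $\mu=16k/M$, and let $d$ be the least power of two above $C_3\Lambda\mu$. Then $d\le B$. Split the rows of $K$ into $d$ equal parts $K_1,\dots,K_d$. For $v\in\mathbb R^N$ with consecutive *blocks* $v_1,\dots,v_M\in\mathbb R^B$, define

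$$(Gv)_{\beta,r}=\langle\sigma_{\beta,r},K_rv_\beta\rangle,\qquad \beta\le M,\ r\le d,$$

where the $\sigma_{\beta,r}$ are vectors of random signs. With a second random permutation $\Pi_2$, the sensing matrix is

$$A=G\,\Pi_2\,S .$$

**Lemma 2.1.2:** The matrix $A$ has $m\le Ck\Lambda$ rows, satisfies $\mathbb E\|Ax\|^2=\|x\|^2$, and is applied in $O(n\log 2\lambda)$ operations.

*Proof:* We have $m=Md\le32C_3k\Lambda$. Averaging over the signs gives the second claim.

To apply $S$, apply the Kronecker factors in the order $l=1,\dots,L$. Each halves the data, so the cost is

$$O\Big(\sum_l n2^{-l}\log b_l\Big)=O(n\log2\lambda).$$

The second stage costs $O(N\log B)$, and $B\le2(n/k)\log^4n$. If the first stage is present, then $\log B=O(\Lambda)$ and $N\Lambda\le n\log2\lambda$. If it is absent, then $\log B=O(\log\log n)$ and $\lambda\ge\log n/(C_1\log\log n)$. The claim follows in both cases. ∎

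### 2.2. Problem Formulation and Main Results

**Assumption 2.2.1:** An orthonormal matrix $\Psi$, with columns $\psi_j$, and a set $T$ of at most $k$ indices are fixed before $A$ is drawn.

Write $\Phi=\Pi_2S\Psi$, and let $\Phi_\beta$ be its $\beta$-th block of rows. Put $D=\lceil3\lambda\rceil$.

**Definition 2.2.1** (*Balanced weights*): Let $\mathcal P_1$ be the set of $w\in[0,1]^n$ with $\sum_jw_j\le k$ for which some $h\in[0,1]^n$ satisfies

$$\sum_{i\in\gamma}h_i\le D\ \text{ for every cell }\gamma,\qquad \sum_j(w_j-h_i)_+\Psi_{ij}^2\le\tfrac12Q^{-10}\ \text{ for every }i .$$

If the first stage is absent, let $\mathcal P_1=[0,1]^n$. Let $\mathcal P$ be the set of $w\in\mathcal P_1$ with

$$\sum_jw_j\|\Phi_\beta e_j\|^2\le\mu\quad\text{for every block }\beta .$$

Define

$$\|\alpha\|_{\mathcal P}^2=\min_{w\in\mathcal P}\sum_j\alpha_j^2/w_j,$$

with $0/0=0$, and define $\|\alpha\|_{\mathcal P_1}$ likewise.

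Both sets are projections of polytopes of polynomial size, and neither depends on $T$ or $G$. Since $\alpha^2/w$ is jointly convex, both functionals are norms, and $\|\alpha\|\le\|\alpha\|_{\mathcal P_1}\le\|\alpha\|_{\mathcal P}$.

Under Assumption 2.2.1, the two stages behave as follows.

**Theorem 2.2.1:** With probability at least $1-C/n$, we have $1_T\in\mathcal P_1$ and

$$\big|\,\|S\Psi\alpha\|-\|\alpha\|\,\big|\le\tfrac1{40}\|\alpha\|_{\mathcal P_1}\quad\text{for all }\alpha\in\mathbb R^n .$$

**Theorem 2.2.2:** With probability at least $1-C/n$, we have $1_T\in\mathcal P$ and

$$\|\alpha\|\le C_0\|A\Psi\alpha\|+\tfrac1{20}\|\alpha\|_{\mathcal P}\quad\text{for all }\alpha\in\mathbb R^n, \tag{2}$$

where $C_0$ is an absolute constant.

**Proof of Theorem 2.2.1:**

We may assume that the first stage is present. The matrix $E=S^\top S-I$ is block diagonal over the cells, has zero diagonal, and satisfies $\|E\|\le Q$. The proof has four steps.

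(i) *The transform $F$ is nearly isometric on very sparse vectors.*

**Proposition 2.2.1:** If $u$ has at most $s$ nonzero entries in each cell, then $|u^\top Eu|\le6s^{1/4}b_0^{-1/8}\|u\|^2$.

*Proof:* It suffices to treat one cell and $\|u\|=1$. The Gram matrix of the $l$-th factor is $I+E_l$, where $\|E_l\|=1$, the diagonal of $E_l$ is zero, and its entries are at most $b_l^{-1/2}$ in modulus. Telescoping gives

$$F^\top F-I=\sum_l(I+E_1)\otimes\dots\otimes(I+E_{l-1})\otimes E_l\otimes I .$$

The $l$-th term has norm at most $2^l$ and entries at most $b_l^{-1/2}$. It therefore contributes at most

$$\min\{sb_l^{-1/2},2^l\}\le(sb_l^{-1/2})^{1/4}2^{3l/4}=s^{1/4}b_0^{-1/8}2^{-l/4}.$$

Sum over $l\ge1$. ∎

(ii) *Large entries of low leverage rarely collide.*

For a set $J$, let $\ell_i(J)=\sum_{j\in J}\Psi_{ij}^2$ be the leverage of coordinate $i$. Call $i$ *heavy* for $J$ if $\ell_i(J)>Q^{-8}$, and *light* otherwise. Let $\mathcal V_J$ be the set of unit vectors in the span of $\{\psi_j:j\in J\}$.

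A set *crowds* a cell if it has more than $D$ elements in that cell. A fixed set $I$ with $|I|\le Q^{11}k$ has density at most $Q^{-89}$. Since $Q^{100\lambda}=n$, a union bound over cells and positions gives

$$\mathbb P\{I\text{ crowds at least }r\text{ cells}\}\le\big(n\,b^DQ^{-89D}\big)^r\le n^{-r}. \tag{3}$$

Put $\theta=(Q^9k)^{-1/2}$, so that $\theta\ge n^{-1/2}$.

**Proposition 2.2.2:** With probability at least $1-1/n$, the following holds for all $|J|\le Q^2k$ and all $v\in\mathcal V_J$. The light entries of $v$ that exceed $\theta$ in modulus, and are not among the $D$ largest light entries of their cell, have total energy at most $Q^{-4}$.

*Proof:* Light entries satisfy $|v_i|\le Q^{-4}$ by Cauchy–Schwarz. Fix a level $\zeta=2^t\theta\le Q^{-4}$ with integer $t\ge0$, and let $I_\zeta$ be the set of light $i$ with $|v_i|\ge\zeta$. We enclose $I_\zeta$ in a set from a small family that does not depend on $\Pi_1$. The tool is Maurey's empirical method, as in [6], with medians of means.

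Write $v=\Psi\alpha$. Round $\alpha$ toward zero to a vector $\alpha'$ with entries in $n^{-2}\mathbb Z$. This changes each entry of $v$ by at most $n^{-3/2}\le\zeta/8$.

Let $Y$ equal $\psi_j/\alpha_j'$ with probability $\alpha_j'^2$, and $0$ with the remaining probability. Then

$$\mathbb EY=\Psi\alpha',\qquad \mathbb EY_i^2\le\ell_i(J).$$

The possible values of $Y$ lie in a set of at most $n^4$ vectors that does not depend on $J$ or $v$.

Average $R_1=\lceil512Q^{-8}\zeta^{-2}\rceil$ copies of $Y$. By Chebyshev's inequality, a given light entry is within $\zeta/8$ of its mean with probability at least $7/8$. Let $\hat v$ be the entrywise median of $R_2=O(\log n)$ such averages. For some outcome, $|\hat v_i-v_i|\le\zeta/4$ for every light $i$.

The set $\hat I=\{i:|\hat v_i|\ge\zeta/2\}$ then contains $I_\zeta$. Each of its elements is heavy or has $|v_i|\ge\theta/4$. Since $\sum_i\ell_i(J)=|J|$,

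$$|\hat I|\le Q^{10}k+16Q^9k\le Q^{11}k .$$

At most $n^{4R_1R_2}$ sets $\hat I$ arise in this way. By (3), except with probability $n^{-2}$, none of them crowds $4R_1R_2+2$ cells. So every $I_\zeta$ crowds at most $CQ^{-8}\zeta^{-2}\log n$ cells. Take a union bound over the at most $\log n$ levels.

An entry counted in the proposition, with $\zeta\le|v_i|<2\zeta$, lies in a cell crowded by $I_\zeta$. By (1), the total energy of these entries is at most

$$\sum_\zeta4\zeta^2\,b\cdot CQ^{-8}\zeta^{-2}\log n\le CQ^{-5}\le Q^{-4}.\qquad∎$$

(iii) *The matrix $S$ embeds every balanced support.*

For $\tau\ge1$, call $J$ *$\tau$-balanced* if $|J|\le Q^2k$ and each cell contains at most $2\tau D$ coordinates that are heavy for $J$. Put $\delta=400^{-2}$.

**Proposition 2.2.3:** With probability at least $1-2/n$, we have $|v^\top Ev|\le\delta\tau^{1/4}$ for all $\tau\ge1$, all $\tau$-balanced $J$ and all $v\in\mathcal V_J$.

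*Proof:* As in [7], we separate large and small entries. Let $\bar v_i=\operatorname{sgn}(v_i)(|v_i|-\theta)_+$, and put

$$Z(v)=v^\top Ev-\bar v^\top E\bar v=(v-\bar v)^\top E(v+\bar v).$$

Fix $v$ and $\Pi_1$. Then $Z(v)$ is a sum over cells of independent centered terms, and the term of cell $\gamma$ is bounded by $2Q^{3/2}\theta\|v_\gamma\|$. Hoeffding's inequality gives

$$\mathbb P\{|Z(v)|>1/Q\}\le2\exp(-Q^4k/8).$$

The union of all $\mathcal V_J$ with $|J|\le Q^2k$ has a $Q^{-2}$-net of size at most $\exp(CQ^3k)$. The function $Z$ is $4Q$-Lipschitz on the unit ball. So, except with probability $1/n$, we have $|Z|\le5/Q$ on this whole union.

Let $u$ keep the entries of $\bar v$ on the heavy coordinates and on the $D$ largest light coordinates of each cell. Proposition 2.2.2 gives $\|\bar v-u\|\le Q^{-2}$, so $|\bar v^\top E\bar v-u^\top Eu|\le2/Q$. Also, $u$ has at most $3\tau D\le12\tau\lambda$ nonzero entries per cell. By Proposition 2.2.1,

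$$|v^\top Ev|\le7/Q+6(12\tau)^{1/4}C_2^{-1/8}.$$

This is at most $\delta\tau^{1/4}$ when $C_2$ and $Q$ are large. ∎

(iv) *From supports to weights.*

At most $2Q^{10}k$ coordinates have $\ell_i(T)>\frac12Q^{-10}$. By (3), they crowd no cell with probability at least $1-1/n$. Taking $h$ to be their indicator shows that $1_T\in\mathcal P_1$.

Now let $\|\alpha\|_{\mathcal P_1}\le1$, with witnesses $w$ and $h$. For integers $t\ge0$ with $2^t\le Q^2$, put $J_t=\{j:w_j\ge2^{-t}\}$. Then $|J_t|\le Q^2k$. If $h_i<2^{-t-1}$, then $\ell_i(J_t)\le2^tQ^{-10}\le Q^{-8}$. Each cell has at most $2^{t+1}D$ other coordinates. So $J_t$ is $2^t$-balanced.

Let $\alpha_t$ be the restriction of $\alpha$ to $J_t\setminus J_{t-1}$, where $J_{-1}=\emptyset$. Then $\|\alpha_t\|^2\le2^{1-t}$. Proposition 2.2.3, applied to $J_{\max(t,t')}$, gives

$$|\langle\Psi\alpha_t,E\Psi\alpha_{t'}\rangle|\le2\delta\,2^{\max(t,t')/4}\,2^{-(t+t')/2}\le2\delta\,2^{-(t+t')/4}.$$

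These bounds sum to at most $80\delta$. Hence $\alpha'=\sum_t\alpha_t$ satisfies

$$\big|\|S\Psi\alpha'\|-\|\alpha'\|\big|\le9/400 .$$

The remaining indices have $w_j<2Q^{-2}$. Therefore $\|\alpha-\alpha'\|\le\sqrt2/Q$ and $\|S\Psi(\alpha-\alpha')\|\le\sqrt{2/Q}$. The total error is at most $1/40$. ∎

**Proof of Theorem 2.2.2:**

Condition on a first stage for which the conclusion of Theorem 2.2.1 holds.

(i) *The true support is feasible.*

Since $1_T\in\mathcal P_1$, the submatrix $\Phi_T$ has squared norm at most 2. Its rows therefore have energies at most 2, with total at most $2k$. If $M=1$, this already gives $1_T\in\mathcal P$.

If $M>1$, then $k/M\ge\log^4n$, and each block receives a uniform sample of $B$ rows. The Chernoff bound, which also holds without replacement [28], shows that their total energy exceeds $16k/M$ with probability at most $2^{-8k/M}\le n^{-2}$. So $1_T\in\mathcal P$ with probability at least $1-1/n$.

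From now on $\Pi_2$ is fixed. Note that $\Lambda\mu\ge\log n$ in both cases.

(ii) *A width estimate.*

Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^B$, and put

$$\Xi=\sup\Big\{\sum_\beta\omega_\beta\langle g_\beta,\Phi_\beta\alpha\rangle:\ \omega\in\mathbb R^M,\ \|\omega\|\le1,\ \|\alpha\|_{\mathcal P}\le1\Big\}.$$

**Proposition 2.2.4:** $\mathbb E\,\Xi\le C\sqrt{\Lambda\mu}$.

*Proof:* Bounding each dyadic scale of $\omega$ separately would lose a logarithm. We avoid this with a potential function, in the manner of Burkholder's method. Put $p=\Lambda\ge4$ and, for $s\ge0$,

$$U(x,s)=\big(|x|^p+(8ps)^{p/2}\big)^{2/p}-8ps .$$

Then $U\ge0$ and $x^2\le U+8ps$.

For $s>0$, write $\rho^2=U+8ps$ and $\xi=(|x|/\rho)^p$. Differentiation, together with $(1-\xi)^\eta\le1-\eta\xi$ for $0\le\eta\le1$, gives

$$\tfrac12U_{xx}\le p\,\xi^{1-2/p},\qquad U_s=8p\big((1-\xi)^{1-2/p}-1\big)\le-4p\xi,\qquad U_x^2\le4\rho^2\xi\le2pU .$$

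The sum of the first two bounds is positive only if $\xi^{1/p}<1/2$. It is therefore at most $\epsilon:=p2^{2-p}=4\Lambda k/n$. By Itô's formula, and by continuity at $s=0$, a centered Gaussian variable $\chi$ of variance $s'$ satisfies

$$\mathbb E\,U(x+\chi,s+s')\le U(x,s)+\epsilon s'. \tag{4}$$

The third bound shows that $\big(\sum_jU(x_j,s_j)\big)^{1/2}$ is $\sqrt{p/2}$-Lipschitz in the vector $x$.

Let $X(\omega)=\sum_\beta\omega_\beta\Phi_\beta^\top g_\beta$. Its $j$-th entry has variance $s_j(\omega)=\sum_\beta\omega_\beta^2\|\Phi_\beta e_j\|^2$. Since $\Phi\Phi^\top=aI$, we have

$$\sum_js_j(\omega)=\frac nM\|\omega\|^2,\qquad \sum_jw_js_j(\omega)\le\mu\|\omega\|^2\quad(w\in\mathcal P).$$

Define $V(\omega)^2=\sum_jU(X_j(\omega),s_j(\omega))$. If $\|\alpha\|_{\mathcal P}\le1$ with witness $w$, then

$$\langle X(\omega),\alpha\rangle^2\le\sum_jw_jX_j(\omega)^2\le8\Lambda\mu\|\omega\|^2+V(\omega)^2. \tag{5}$$

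If $M=1$, we may take $\omega=1$. Then (4) gives $\mathbb EV^2\le\epsilon n=\Lambda\mu/4$, and we are done.

Suppose that $M>1$. Every vector in the unit ball is a convex combination of vectors of norm at most 3 with entries in $\{\pm2^{-t}:0\le t\le\log M\}$. It suffices to consider such $\omega$.

Let $\omega^t$ keep the entries of modulus at least $2^{-t}$, and let $\omega^{-1}=0$. The vector $\omega^t$ has at most $9\cdot4^t$ nonzero entries, so it takes at most $n^{C4^t}$ values.

Fix one value, and condition on the $g_\beta$ with $\beta$ in the support of $\omega^{t-1}$. Then $V(\omega^t)$ is $2^{-t}\sqrt{pa}$-Lipschitz in the other $g_\beta$, and (4) bounds its conditional second moment. Gaussian concentration and the maximal inequality for sub-Gaussian variables give, simultaneously for all $\omega$,

$$V(\omega^t)\le\Big(V(\omega^{t-1})^2+\frac{\epsilon n}{M}\|\omega^t-\omega^{t-1}\|^2\Big)^{1/2}+\Delta_t .$$

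Here $\Delta_t\ge0$ does not depend on $\omega$, and $\mathbb E\Delta_t\le C\sqrt{pa\log n}$.

The increments of $\omega$ have disjoint supports. Induction on $t$ therefore yields

$$V(\omega)\le\sqrt{\epsilon n/M}\,\|\omega\|+\sum_t\Delta_t .$$

Finally, $\epsilon n/M=\Lambda\mu/4$. Since $a\le2\log n$ and $\mu\ge\log^4n$, we also have $\sum_t\mathbb E\Delta_t\le C\sqrt\Lambda\log^2n\le C\sqrt{\Lambda\mu}$. Now apply (5). ∎

(iii) *A lower bound for $G$.*

We use an $\ell_1$ version of the small-ball method [29]. Put

$$Y_{\beta,r}=\omega_\beta\langle\sigma_{\beta,r},K_r\Phi_\beta\alpha\rangle,\qquad Z=\sup_{\omega,\alpha}\sum_{\beta,r}\big(\mathbb E|Y_{\beta,r}|-|Y_{\beta,r}|\big),$$

with the supremum over the same set as in $\Xi$. For $\eta>0$,

$$\mathbb Ee^{\eta Z}\le\mathbb E\exp\Big(2\eta\sup_{\omega,\alpha}\sum_{\beta,r}Y_{\beta,r}\Big)\le\mathbb Ee^{\sqrt{2\pi}\,\eta\,\Xi}.$$

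The first inequality is symmetrization followed by the one-sided contraction principle [30, proof of Theorem 4.12]. For the second, Jensen's inequality replaces the signs by $\sqrt{\pi/2}$ times standard Gaussians, and $K^\top$ maps a standard Gaussian vector to a standard Gaussian vector.

By Theorem 2.2.1, $\|\Phi\alpha\|\le2$ whenever $\|\alpha\|_{\mathcal P}\le1$, so $\Xi$ is 2-Lipschitz. Gaussian concentration and Markov's inequality now give, with probability at least $1-1/n$,

$$Z\le3\,\mathbb E\,\Xi+C\sqrt{\log n}\le C\sqrt{\Lambda\mu}.$$

Let $\|\alpha\|_{\mathcal P}\le1$, and suppose that $v=\Phi\alpha\ne0$. Choose $\omega_\beta=\|v_\beta\|/\|v\|$. Lemma 2.1.1 gives

$$\sum_r\|K_rv_\beta\|\ge\sqrt{d/B'}\,\|Kv_\beta\|_1\ge c\sqrt d\,\|v_\beta\|.$$

By Khintchine's inequality, $\sum\mathbb E|Y_{\beta,r}|\ge c\sqrt d\,\|v\|$. By Cauchy–Schwarz, $\sum|Y_{\beta,r}|\le\sqrt d\,\|Gv\|$. Hence

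$$\|\Phi\alpha\|\le C_0\|G\Phi\alpha\|+C\sqrt{\Lambda\mu/d}.$$

For large $C_3$ the last term is at most $1/40$. Theorem 2.2.1 and homogeneity give (2). ∎

## 3. COMPRESSIVE SAMPLING USING SCRAMBLED BLOCK MATRICES

The decoder receives the measurements $y$, the basis $\Psi$ and the factors of $A$, from which it forms $\mathcal P$. It needs neither the support nor the noise level. Starting from $\alpha^{(0)}=0$, it repeats three steps.

1. Find a minimizer $v$ of $f(v)=C_0\|y-A\Psi v\|+\frac1{20}\|v-\alpha^{(t)}\|_{\mathcal P}$.
2. Find a minimizer $w\in\mathcal P$ of $\sum_j(1-w_j)v_j^2$.
3. Set $\alpha_j^{(t+1)}=v_j$ if $w_j\ge1/2$, and $\alpha_j^{(t+1)}=0$ otherwise.

Step 1 is a second-order cone program and step 2 is a linear program, both of size polynomial in $n$. We treat them as solved exactly. An error $\eta$ in their objective values adds $O(\eta+\sqrt\eta)$ to the error bounds below.

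**Theorem 3.1** (*Non-uniform universal recovery*): For $1\le k\le n/2$, the matrix $A$ has $O(k\log(n/k))$ rows and is applied in

$$O\Big(n\log\frac{2\log n}{\log(n/k)}\Big)$$

operations. Its distribution depends only on $n$ and $k$.

For every $\Psi$ and $T$ as in Assumption 2.2.1, the following holds with probability at least $1-C/n$. For all $\alpha$ supported on $T$ and all $\nu\in\mathbb R^m$, the iterates computed from $y=A\Psi\alpha+\nu$ satisfy

$$\|\alpha^{(t)}-\alpha\|\le2^{-t}\|\alpha\|+10C_0\|\nu\|.$$

If $\nu=0$ and $2^{-t}\|\alpha\|<\min_{\alpha_j\ne0}|\alpha_j|$, then $\alpha$ is the unique solution of $A\Psi z=y$ supported on the support of $\alpha^{(t)}$.

**Theorem 3.2** (*Compressible signals*): Fix an orthonormal basis $\Psi$ and any $x\in\mathbb R^n$. Let $x_k$ be the best $k$-term approximation of $x$ in $\Psi$. With probability at least $0.99-C/n$, for every $\nu$, the iterates computed from $y=Ax+\nu$ satisfy

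$$\|\Psi\alpha^{(t)}-x\|\le C\big(\|x-x_k\|+\|\nu\|\big)+2^{-t}\|x\|.$$

**Proof:**

*For Theorem 3.1:* Lemma 2.1.2 gives the size and the cost. Assume the event of Theorem 2.2.2, and put $r=\alpha-\alpha^{(t)}$.

Some $w'\in\mathcal P$ is at least $1/2$ on the support of $\alpha^{(t)}$. For $t=0$ take $w'=1_T$, and afterwards take the weight from step 2. The weight $(1_T+w')/2$ belongs to $\mathcal P$ and is at least $1/4$ on the support of $r$. Therefore

$$\|r\|_{\mathcal P}\le2\|r\|,\qquad f(\alpha)\le C_0\|\nu\|+\|r\|/10 .$$

By (2) and the triangle inequality,

$$\|v-\alpha\|\le f(v)+f(\alpha)\le2C_0\|\nu\|+\|r\|/5=:\Delta .$$

In step 2, the feasible point $1_T$ has value $\|v_{T^c}\|^2\le\Delta^2$. The entries removed in step 3 have $1-w_j>1/2$, so their energy is at most $2\Delta^2$. Thus

$$\|\alpha^{(t+1)}-\alpha\|\le(1+\sqrt2)\Delta\le\tfrac12\|\alpha^{(t)}-\alpha\|+5C_0\|\nu\|.$$

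Iterating proves the error bound.

Under the last hypothesis, the support of $\alpha^{(t)}$ contains that of $\alpha$. Every $z$ supported there has $\|z\|_{\mathcal P}\le\sqrt2\|z\|$. So (2) shows that $A\Psi$ is injective on such vectors.

*For Theorem 3.2:* Apply Theorem 3.1 to $\alpha=\Psi^\top x_k$ with noise $\nu+A(x-x_k)$. By Lemma 2.1.2 and Markov's inequality, $\|A(x-x_k)\|\le10\|x-x_k\|$ with probability at least $0.99$. ∎

## 4. LOWER BOUNDS

This section explains two features of Theorem 3.1: the unusual decoder, and the factor $\log\log n$ at proportional sparsity.

**Theorem 4.1** (*Failure of basis pursuit*): Let $A=A'\operatorname{diag}(F_1,\dots,F_{n/b})\,\Pi$. Suppose that each block has $b$ columns, the blocks have $N$ rows in total, $\Pi$ is a uniform permutation independent of them, and $A'$ is arbitrary. Let $k\le n$ be a power of two, and let $\Psi=H_k\oplus I$. If

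$$N\le\min\{n/100,\ nk/(28b)\},$$

then with probability at least $0.9$ the signal $x=e_1$, which is $k$-sparse in $\Psi$, does not minimize $\|\Psi^\top z\|_1$ subject to $Az=Ax$.

So the factor $n/b$ in the block-size bound of [1] is unavoidable for basis pursuit with arbitrary signs. The theorem also covers our matrix when the first stage is present and $k\ge b$ is a power of two.

For the second bound we use Ailon's model [31]. We say that $A$ is computed by $W$ *rotations with gain* $\kappa\ge1$ if $A/\kappa$ is a submatrix of a product of $W$ plane rotations and any signed permutations. The order of this product is arbitrary, so work registers and discarded outputs are allowed.

**Theorem 4.2** (*Cost at proportional sparsity*): Fix $\rho\in(0,1)$ and $C_*\ge1$. There is $c_*>0$ with the following property. Suppose that $A$ has $n$ columns and at most $n/2$ rows, and is computed by

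$$W\le c_*\kappa^{-4}\,n\log\log n$$

rotations with gain $\kappa$. Let $T$ contain each index independently with probability $\rho$. Then, with probability $1-o(1)$, no decoder recovers all signals supported on $T$ with error at most $C_*\|\nu\|$ for every noise vector $\nu$.

Take $k=2\rho n$ with $\rho$ small and fixed. Our encoder then has $S=I$. It consists of Hadamard transforms, normalized copying, small isometries and signed sums. It uses $O(n\log\log n)$ rotations with gain $\sqrt{B'/d}=(\log\log n)^{o(1)}$. Among encoders with gain of this size, its cost is therefore optimal up to a factor $(\log\log n)^{o(1)}$. A related obstruction for sparse matrices is proved in [32].

**Proof:**

*For Theorem 4.1:* Let $P$ be the orthogonal projection onto the row space of $\operatorname{diag}(F_1,\dots,F_{n/b})\Pi$, and let $\pi=P_{11}$. Since $\mathbb E\pi\le N/n$, we have $\pi\le10N/n\le1/10$ with probability at least $0.9$. Put

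$$z=e_1-\frac{(I-P)e_1}{1-\pi}.$$

Then $Az=Ae_1$, and $z$ has at most $b$ nonzero entries. Also, $\|z\|^2=\pi/(1-\pi)\le\min\{1/9,\ 12N/n\}$. Hence

$$\|\Psi^\top z\|_1\le(\sqrt k+\sqrt b)\|z\|\le\sqrt k/3+\sqrt{12k/28}<\sqrt k=\|\Psi^\top e_1\|_1 .$$

*For Theorem 4.2:* Put $\Theta=I-A^\top A/\kappa^2$ and $t=\lceil(8C_*\kappa)^2\rceil$. To compute $\Theta$, run the circuit, move its outputs to fresh registers, and run it backward. So $\Theta^t$ is a submatrix of an orthogonal matrix made of $2tW$ rotations and signed permutations.

The entropy $-\sum_{i,j}O_{ij}^2\log O_{ij}^2$ of an orthogonal matrix $O$ is zero at the identity and is unchanged by signed permutations. One rotation changes it by at most 2 [31]. The entries of $\Theta^t$ therefore contribute entropy at most $4tW$.

The matrix $\Theta^t$ is a contraction that fixes a subspace of dimension at least $n/2$. So at least $n/3$ of its columns have norm at least $1/2$. At least $n/6$ of these columns have entropy at most $24tW/n$.

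In each such column, keep the entries whose square is at least $1/s$, where $s=\sqrt{\log n}$. Call the result $u$. The discarded energy is at most $48tW/(n\log\log n)$, which is at most $(16C_*\kappa)^{-2}$ for small $c_*$. Moreover,

$$\|A\Theta^t\|\le\kappa\max_{0\le x\le1}x(1-x^2)^t\le\kappa/\sqrt{2t}.$$

It follows that $\|u\|\ge1/4$ and $\|Au\|<1/(4C_*)$.

Each $u$ has at most $s$ nonzero entries, and each index lies in at most $s$ of these supports. So we can select $n/(6s^2)$ disjoint supports. Each is contained in $T$ with probability at least $\rho^s=n^{-o(1)}$. With probability $1-o(1)$, one of them is.

The signals $0$ and $u$, with noises $Au/2$ and $-Au/2$, then give the same measurements. A decoder with the stated accuracy would force $\|u\|\le C_*\|Au\|$, a contradiction. ∎

## 5. CONCLUSIONS AND FUTURE WORKS

Two scrambled block transforms give a universal sampler with the optimal order of measurements. Its cost is linear for $k\le n^{1-\varepsilon}$ and $O(n\log\log n)$ for all $k$. For non-uniform recovery, the sensing matrix need not be incoherent with the basis. It is enough that the permutations balance the leverage of the true support and that the decoder enforces this balance.

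The results are asymptotic. The constants are large, the fixed matrix $K$ comes from the probabilistic method, and we make no claim about performance at practical sizes.

Three questions remain. The first is whether the decoder can be reduced to a small number of applications of $A$, $\Psi$ and their transposes. The second is whether the factor $\log 2\lambda$ is necessary in the rotation model at all sparsities. The third is whether linear time is possible at proportional sparsity when the noise is independent of the matrix, a case that Theorem 4.2 does not cover.
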